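# How Lagrangian Hedging players divide their regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two no-regret learners play a zero-sum game, their regrets add up to the duality gap of their average strategies times the number of trials. We ask how this total is divided between them. For Lagrangian Hedging with quadratic hedging functions on arbitrary polytopes, a family which includes external-regret matching and its extensive-form version, the division is even. Each player's regret is within an explicit factor of a quantity which we call its booked regret, and the two booked regrets differ by only $O(t^{1/6}\ln^{1/3}t)$, however unequal the players are. We use this law to find the rate of convergence on individual games. In every game with a unique equilibrium which is not pure, both regrets are $\Theta(\sqrt t)$ from almost every start. In every game, the current strategies converge only if they stop moving altogether after finitely many trials. For $2\times2$ games we also find the leading constant.

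**Keywords:** Lagrangian Hedging, regret matching, self-play, zero-sum games, extensive-form games, lower bounds.

## 1 Introduction

Two players meet in a sequence of trials. On trial $t$ they choose strategies $x_t$ and $y_t$, and the first pays the second $f(x_t,y_t)=x_t^{\mathrm T}Gy_t$. If $L_t$ is the total paid before trial $t$, their regrets are

$$\rho_{1,t}=L_t-\min_x\sum_{k<t}f(x,y_k)\qquad\qquad \rho_{2,t}=\max_y\sum_{k<t}f(x_k,y)-L_t$$

Dividing by $t-1$ turns these into the distances from the average payoff to the worst-case values of the two average strategies. The two distances add up to the *duality gap*.

Gordon [1] introduced the Lagrangian Hedging (LH) algorithms, and plotted the average payoff and the two worst-case values for a pair of LH learners playing one-card poker. His bounds show that the three curves come together. They do not say where the middle curve lies between the outer two, since each player's regret is bounded separately. One might expect that a player with a small strategy set, or a well-chosen hedging function, would carry only a small part of the total.

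We show that this does not happen. For quadratic hedging functions the two players accumulate regret at the same rate, once each increase is measured in the right units. The conversion to ordinary regret costs a factor which depends only on the player's own strategy set, and which can be brought arbitrarily close to 1 by appending a constant coordinate.

Knowing that neither regret can outgrow the other lets us determine how fast they both grow. Whenever the average strategies converge, either play becomes exactly constant after finitely many trials, or both regrets are $\Theta(\sqrt t)$ and the current strategies oscillate forever. So the worst-case rate for these algorithms is also their rate on a typical game with no pure equilibrium.

## 2 Self-play problems

### 2.1 The learners

We describe a single learner first. Its hypothesis set is a polytope $\mathcal Y\subset\mathbb R^d$, and $u$ is a vector with $u\cdot y=1$ on $\mathcal Y$. Write $\bar{\mathcal Y}$ for the cone generated by $\mathcal Y$, and $\Pi$ for Euclidean projection onto $\bar{\mathcal Y}$. The polar cone $\mathcal S$ of $\bar{\mathcal Y}$ is the *safe set*.

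After playing $y_t$ and seeing the cost vector $c_t$, the learner updates its regret vector by

$$s_{t+1}=s_t+\Delta_t\qquad \Delta_t=(y_t\cdot c_t)u-c_t\qquad s_1=0 \tag{1}$$

Its regret is $\rho_t=\max_{y\in\mathcal Y}s_t\cdot y$. With the hedging function $\|\bar y\|^2/2$, the LH algorithm computes $p_t=\Pi s_t$ and plays $y_t=p_t/(u\cdot p_t)$. When $p_t=0$ any hypothesis is allowed, and we assume that the learner then plays a fixed *starting hypothesis*.

Any positive definite quadratic hedging function reduces to this one by a linear change of coordinates. On the simplex the algorithm is external-regret matching [2, 3]. On the sequence form of a game tree it is the algorithm used in Gordon's experiments. With a constant coordinate appended it is the Conic Blackwell Algorithm [4], in its version without thresholding.

We assume that costs are bounded, with $\|\Delta_t\|^2\le D$, and we write

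$$m=\min_{y\in\mathcal Y}\|y\|>0\qquad M=\max_{y\in\mathcal Y}\|y\|\qquad \kappa=M/m$$

### 2.2 The game

In self-play, two such learners use polytopes $\mathcal Y_1$ and $\mathcal Y_2$. They update simultaneously, with cost vectors $c_{1,t}=Gy_t$ and $c_{2,t}=-G^{\mathrm T}x_t$. A first subscript will name the player. We write $z_t=(x_t,y_t)$, $\mathcal Z=\mathcal Y_1\times\mathcal Y_2$, and $\mathcal Z^*$ for the set of minimax equilibria.

The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$. Unless we say otherwise, constants may depend on the game and on the starting pair $z_1$, but never on $t$.

## 3 Related work

The lower bounds that we know for simultaneous self-play concern particular games. Bailey and Piliouras [5] prove $O(\sqrt t)$ regret for fixed-step gradient descent in $2\times2$ games, and show that the bound is attained in matching pennies from a specific start. Lazarsfeld et al. [6] obtain the same upper bound for large step sizes in generalized rock-paper-scissors. Chen and Peng [7] give small games in which Hedge has regret $\Omega(\sqrt t)$. For variants of regret matching, Cai et al. [8] report nonconvergence of the current strategies in a $3\times3$ game, and Nguyen et al. [9] prove a separation between simultaneous and alternating updates. Optimistic variants can reach a gap of $O(1/t)$ [10]. Our lower bounds apply game by game, in any dimension, and to each player separately. We know of no earlier result which equates the two players' regrets in an asymmetric game.

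The closest techniques come from potential games. Anagnostides et al. [11], Dewasurendra and Jayawardhana [12], and Lin et al. [13] relate the norm of a regret matcher's regret vector to its one-step improvement. The last two papers sum the improvements along the potential to prove bounded regret. Our Lemma 1 is the polytope version of these known estimates; compare [13, Section 3.1]. The estimates bound regret from above by the improvements. To compare two opponents we need a matching lower bound, with the same constant on both sides. Theorem 2 provides one.

The error term in that theorem is, up to a constant factor, the Bregman commutator of Wibisono, Tao, and Piliouras [14]. They control it by assuming third-order smoothness. Our potential is not even twice differentiable, so we need a different argument.

Two other ideas are borrowed. The function $N_t-V_t$ in Appendix B is an analogue of the energy used in [15, 16] to show that regularized learners cycle around or drift away from equilibria. Our analysis of $2\times2$ games follows [5] in dividing play into laps around the strategy square.

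## 4 Booked regret and lag cost

Write $r_t=\|p_t\|$, which is the distance from $s_t$ to the safe set. Write

$$a_t=(y_t-y_{t+1})\cdot c_t\qquad\qquad A_t=\sum_{k<t}a_k$$

We call $A_t$ the *lag cost*. It is what the learner would have saved by playing each of its hypotheses one trial sooner. The following facts are proved in Appendix A.

**Lemma 1** *For any cost sequence and all $t$,*

$$s_t\cdot y\le r_t\|y\|\quad\text{for all }y\in\mathcal Y,\text{ with equality at }y=y_t \tag{2}$$

$$\|p_{t+1}-p_t\|^2\le r_{t+1}^2-r_t^2\le D \tag{3}$$

$$\|y_{t+1}-y_t\|^2\lesssim\ln(r_{t+1}/r_t)\quad\text{if }r_t>0 \tag{4}$$

$$0\le\|y_{t+1}\|(r_{t+1}-r_t)\le a_t \tag{5}$$

Equation (2) says that $\|y_t\|$ is the current exchange rate between distance and regret. If we convert each increase in distance at the rate in force when it happens, we get the *booked regret*

$$B_t=\sum_{k<t}\|y_{k+1}\|\,(r_{k+1}-r_k)$$

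By (2) and (3),

$$mr_t\le\rho_t\le Mr_t\qquad\qquad mr_t\le B_t\le Mr_t \tag{6}$$

So booked regret and ordinary regret agree to within a factor of $\kappa$, and both are at most $M\sqrt{Dt}$.

Summing (5) gives $B_t\le A_t$. When the costs change slowly, this inequality is loose by a factor of exactly 2.

**Theorem 2** *Let $Q_t=1+\sum_{k<t}\left(\|c_{k+1}-c_k\|^2+\|y_{k+1}-y_k\|^2\right)$. Then*

$$|A_t-2B_t|\lesssim(r_tQ_t)^{1/3}+Q_t$$

*The constant depends only on $\mathcal Y$, $u$, the bound on the costs, and the first positive value of $r_t$.*

The factor of 2 comes from the trapezoid rule, which is exact on any step where $\Pi$ is linear. The work is in showing that the other steps contribute little. We must do so relative to $r_t$, since we do not yet know how $r_t$ compares to $\sqrt t$.

## 5 Theoretical results

### 5.1 Equal shares

In a zero-sum game the two lag costs are almost the same. Expanding $f(z_{k+1})-f(z_k)$ and summing gives

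$$A_{1,t}-A_{2,t}=f(z_1)-f(z_t)+\sum_{k<t}(x_{k+1}-x_k)^{\mathrm T}G(y_{k+1}-y_k) \tag{7}$$

and by (4) the right-hand side grows at most logarithmically. Together with Theorem 2 this yields our main result. Write $R_t=r_{1,t}+r_{2,t}$.

**Theorem 3** *In every zero-sum game and from every start,*

$$|B_{1,t}-B_{2,t}|\lesssim\big(1+R_t\ln(2+R_t)\big)^{1/3}=O(t^{1/6}\ln^{1/3}t)$$

*Either both regrets are bounded or both tend to infinity. In the second case $B_{1,t}/B_{2,t}\to1$, and*

$$\frac1{\kappa_1\kappa_2}\le\liminf_t\frac{\rho_{1,t}}{\rho_{2,t}}\le\limsup_t\frac{\rho_{1,t}}{\rho_{2,t}}\le\kappa_1\kappa_2$$

The proof is in Appendix A. Note that the limits on the ratio do not involve $G$. If each player appends a constant coordinate $h$ to its hypotheses, then $\kappa_1\kappa_2=1+O(1/h^2)$. So, on runs with unbounded regret, a large $h$ makes the ordinary regrets eventually agree to any desired relative precision.

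The usual analysis bounds the total regret by the sum of the players' individual bounds $M_i\sqrt{D_it}$. Theorem 3 and (6) let us use the smaller one:

$$\rho_{1,t}+\rho_{2,t}\le(\kappa_1+\kappa_2)\min_iM_i\sqrt{D_it}+O(t^{1/6}\ln^{1/3}t)$$

### 5.2 Rates

We will say that play *freezes* if $z_t$ is constant from some trial on. Since the duality gap tends to zero, play can freeze only at an equilibrium. An equilibrium is *interior* if it lies in the relative interior of $\mathcal Z$.

**Theorem 4** *(a) In every zero-sum game the following are equivalent: the regrets are bounded; $z_t$ converges; play freezes.*

*(b) Suppose that play does not freeze. Suppose also that the average strategies converge, or that the game has an interior equilibrium. Then*

$$\rho_{1,t}=\Theta(\sqrt t)\qquad\rho_{2,t}=\Theta(\sqrt t)\qquad\sum_{k<t}\|z_{k+1}-z_k\|=\Theta(\sqrt t)$$

*and $\liminf_t\frac1t\sum_{k<t}\operatorname{dist}(z_k,\mathcal Z^*)>0$.*

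The lower bounds in (b) hold at all large $t$. Appendix B contains the proof.

It remains to say when freezing happens. Call an equilibrium *flat* if $f$ is constant on the smallest face of $\mathcal Z$ which contains it. In a matrix game, this means that the payoff does not depend on which actions the players draw from their equilibrium strategies. A *pure* equilibrium, that is, a vertex of $\mathcal Z$, is always flat.

**Theorem 5** *In every zero-sum game, for Lebesgue-almost every $z_1\in\mathcal Z$, play can freeze only at a flat equilibrium. If the game has an interior equilibrium, play freezes only when $z_1\in\mathcal Z^*$.*

**Corollary 6** *Suppose the game has a unique equilibrium. If it is pure, play freezes from every start and the duality gap is $O(1/t)$. Otherwise, from almost every start, both regrets are $\Theta(\sqrt t)$ and the duality gap is $\Theta(1/\sqrt t)$.*

These two results are proved in Appendix C.

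## 6 Examples

### 6.1 Two-by-two games

With two actions per player we can solve for the leading constant. The solution also shows why Theorem 3 needs booked regret and the factor $\kappa_1\kappa_2$.

**Theorem 7** *Consider a $2\times2$ zero-sum game whose unique equilibrium is fully mixed, and start from any other pair. Let $\sigma$ be the standard deviation of the payoff when both players draw actions from the equilibrium.*

*(a) If both players use external-regret matching, then for $i=1,2$,*

$$r_{i,t}=\sigma\sqrt{\frac{\ln(1+\sqrt2)}{\sqrt2}\,t}+O(\ln t)$$

*The ratio $\rho_{1,t}/\rho_{2,t}$ has lower limit $1/\sqrt2$ and upper limit $\sqrt2$.*

*(b) Suppose instead that player 1 represents the mixed strategy $(\alpha,1-\alpha)$ by the vector $(\epsilon\alpha,1-\alpha)$, where $0<\epsilon<1$. Then $\kappa_1\kappa_2\le2/\epsilon$, while*

$$\limsup_t\frac{\rho_{2,t}}{\rho_{1,t}}\ge\frac{(1-\epsilon)\ln(1+\sqrt2)}{\epsilon\ln(1/\epsilon)}$$

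The leading term in (a) is about $0.789\,\sigma\sqrt t$. Part (b) shows that the factor $\kappa_1\kappa_2$ is best possible up to a logarithm. See Appendix C for the proof.

### 6.2 Extensive-form games

In the sequence form [17], strategy sets are polytopes and the payoff is bilinear. So our theorems apply to extensive-form external-regret matching in any two-player zero-sum game of perfect recall.

Gordon observed shrinking oscillations in his poker curves, and explained them by saying that the players exploit successively smaller weaknesses in each other's play. The curves are computed from averages, and Theorem 4 shows that the explanation cannot be carried over to the current strategies. On any run whose averages converge and which does not freeze, the current pair is a fixed distance from every equilibrium on a positive fraction of trials.

### 6.3 Teams

Theorem 2 concerns one learner, so we can apply it to more than two. Let $f$ be any function with a Lipschitz gradient on a product of polytopes. Give each factor its own LH learner, with cost vector $\nabla_if$ if the learner is on the minimizing team and $-\nabla_if$ if it is on the maximizing team.

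A first-order expansion of $f$ gives (7) for the total lag costs of the two teams, with remainder $O(\sum_k\|z_{k+1}-z_k\|^2)$. The proof of Theorem 3 then shows that the teams' total booked regrets differ by $O((1+R_t\ln(2+R_t))^{1/3})$, where $R_t=\sum_ir_{i,t}$. If one team is empty, $R_t$ must be bounded. For simplices this last case is the known result on potential games [13].

## 7 Discussion

We have shown that two LH learners with quadratic hedging functions book the same regret in a zero-sum game, up to a lower-order term. This law determines the rate of convergence in every game with a unique equilibrium, outside a null set of starts.

Our results assume polytopes, simultaneous updates, and exact cost vectors, and the constants in the error terms are not uniform over games. One case of the rate problem remains open. If a game has no interior equilibrium and the average strategies wander among its equilibria, we know that the two regrets are unbounded and comparable, but not that they grow like $\sqrt t$. It would also be useful to extend Theorem 2 to other hedging functions.

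## A Proof of main results—I

This appendix proves Lemma 1 and Theorems 2 and 3. We begin with the one-step estimates, then bound the error of the trapezoid rule along an arbitrary path, and finally apply that bound to the path of the regret vector. The standard facts that we use are collected in Appendix D.

### A.1 One-step estimates

PROOF (of Lemma 1): By (1), $\Delta_t\cdot y_t=0$, and so $\Delta_t\cdot p_t=0$. Since $s_{t+1}-p_{t+1}\in\mathcal S$,

$$p_{t+1}\cdot p_t\ge s_{t+1}\cdot p_t=s_t\cdot p_t=r_t^2$$

which gives the first inequality in (3). Since $s_t-p_t\in\mathcal S$, we have $r_{t+1}\le\|p_t+\Delta_t\|$, which gives the second. In particular $r_t$ is nondecreasing.

For (2), we have $s_t\cdot y\le p_t\cdot y\le r_t\|y\|$. If $r_t>0$, both inequalities are tight at $y_t$. If $r_t=0$, the learner has played $y_t$ on every trial so far, and so $s_t\cdot y_t=0$.

For (4), use the identity

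$$(u\cdot p_{t+1})(y_{t+1}-y_t)=(p_{t+1}-p_t)-\big(u\cdot(p_{t+1}-p_t)\big)y_t$$

Since $u\cdot p_{t+1}\ge r_{t+1}/M$, Equation (3) gives $\|y_{t+1}-y_t\|^2\lesssim1-r_t^2/r_{t+1}^2\le2\ln(r_{t+1}/r_t)$.

Finally, $a_t=\Delta_t\cdot y_{t+1}=s_{t+1}\cdot y_{t+1}-s_t\cdot y_{t+1}$, so (5) follows from (2). □

### A.2 The error of the trapezoid rule

Given any sequence $s_k$, put $\Delta_k=s_{k+1}-s_k$, $p_k=\Pi s_k$, and

$$e_k=\Delta_k\cdot(p_k+p_{k+1})-\big(\|p_{k+1}\|^2-\|p_k\|^2\big)$$

**Lemma 8** *Let $(s_k)_{k\in\mathbb Z}$ be any sequence with finitely many nonzero increments. Let $U=\sum_k\|p_{k+1}-p_k\|^2$ and $Q=\sum_k\|\Delta_{k+1}-\Delta_k\|^2$. Then*

$$\sum_k|e_k|\lesssim U^{2/3}Q^{1/3}+Q$$

*with a constant which depends only on $\bar{\mathcal Y}$.*

PROOF: Take the hyperplanes and chambers of Appendix D. Both sides of the inequality are continuous under translations of the whole sequence. So we may assume that no $s_k$ lies on a hyperplane, and that no segment $[s_k,s_{k+1}]$ meets the intersection of two of them.

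Let $g(\theta)=\Delta_k\cdot\Pi(s_k+\theta\Delta_k)$. Inside a chamber with face $\Phi$ we have $g'=\|P_\Phi\Delta_k\|^2$. Since $\Pi s$ is the gradient of $\|\Pi s\|^2/2$,

$$e_k=g(0)+g(1)-2\int_0^1g(\theta)\,d\theta=\int_0^1(2\theta-1)g'(\theta)\,d\theta$$

A constant contributes nothing to the last integral, so $|e_k|$ is at most the total size of the jumps of $g'$.

We have two bounds on the jump at a crossing of a hyperplane with unit normal $n$. First, the projectors on the two sides agree on the hyperplane, by continuity of $\Pi$. Their difference is symmetric, so it equals $\gamma nn^{\mathrm T}$ with $|\gamma|\le1$, and the jump is at most $(n\cdot\Delta_k)^2$. Second, the jump is at most $\mu_k^2$, where $\mu_k$ is the largest value of $\|P_\Phi\Delta_k\|$ over the chambers which the segment visits.

Fix an integer $\ell\ge1$ and define

$$w_k=\sum_{|j-k|\le\ell}\|\Delta_{j+1}-\Delta_j\|\qquad\qquad b_k=\sum_{|j-k|\le\ell}\|p_{j+1}-p_j\|$$

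We next bound $\mu_k$ in terms of these sums. Pick $s=s_k+\theta\Delta_k$ in a chamber which attains $\mu_k$, and let $\Phi$ be its face. For any unit vector $v\in\Phi$ and any $s'$, we have $v\cdot s=v\cdot\Pi s$ and $v\cdot s'\le v\cdot\Pi s'$. So

$$v\cdot(s'-s)\le\|\Pi s'-\Pi s\|$$

Apply this with $s'=s_{k+\ell+1}$ and with $s'=s_{k-\ell}$. In both cases the right-hand side is at most $b_k+\mu_k$, because $\|\Pi s-p_k\|\le\mu_k$. The left-hand sides are at least

$$(\ell+1-\theta)\,v\cdot\Delta_k-\ell w_k\qquad\text{and}\qquad-(\ell+\theta)\,v\cdot\Delta_k-\ell w_k$$

respectively. Choosing the case according to the sign of $v\cdot\Delta_k$, we get

$$|v\cdot\Delta_k|\le w_k+(b_k+\mu_k)/\ell$$

Each of the finitely many faces contains a basis of its span made of unit vectors. So there is a constant $C_0$ with $\mu_k\le C_0(w_k+(b_k+\mu_k)/\ell)$. For $\ell\ge2C_0$ this rearranges to

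$$\mu_k\le2C_0(w_k+b_k/\ell) \tag{8}$$

Now fix one hyperplane. Call its crossing at step $k$ *repeated* if its next crossing comes at a step $k'\le k+\ell$. In that case $n\cdot\Delta_k$ and $n\cdot\Delta_{k'}$ have opposite signs, so $|n\cdot\Delta_k|\le\|\Delta_{k'}-\Delta_k\|\le w_k$. The jump is then at most $w_k^2$.

At the remaining crossings we use (8), which bounds the jump by a multiple of $w_k^2+b_k^2/\ell^2$. These crossings are more than $\ell$ steps apart, so each index $j$ belongs to at most two of their windows. By Cauchy–Schwarz, their values of $b_k^2$ sum to at most $2(2\ell+1)U$. Similarly, $\sum_kw_k^2\le(2\ell+1)^2Q$, where the sum is over all $k$.

Adding over the hyperplanes gives $\sum_k|e_k|\lesssim U/\ell+\ell^2Q$. If $Q=0$ all increments vanish. Otherwise, take $\ell=\lceil\max(1,2C_0,(U/Q)^{1/3})\rceil$. □

### A.3 From lag cost to booked regret

PROOF (of Theorem 2): Steps with $r_{k+1}=0$ contribute nothing to $A_t$ or $B_t$. On the other steps, $\Delta_k\cdot p_k=0$ gives

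$$a_k=\frac{\|y_{k+1}\|}{r_{k+1}}\,\Delta_k\cdot p_{k+1}=\|y_{k+1}\|\left(2(r_{k+1}-r_k)-\frac{(r_{k+1}-r_k)^2}{r_{k+1}}+\frac{e_k}{r_{k+1}}\right) \tag{9}$$

The first terms sum to $2B_t$. By (3), $(r_{k+1}-r_k)/r_{k+1}\le\min(1,D/r_{k+1}^2)$. So the second terms have total size at most

$$M\int_0^\infty\min(1,D/r^2)\,dr=2M\sqrt D$$

For the third terms, fix $T\le t$ and apply Lemma 8 to $s_1,\dots,s_T$, extended to be constant at both ends. We have $U\le r_T^2$ by (3) and $Q\lesssim Q_t$ by (1). So

$$\sum_{k<T}|e_k|\lesssim r_T^{4/3}Q_t^{1/3}+Q_t$$

Group the steps according to $2^{-j-1}r_t<r_{k+1}\le2^{-j}r_t$, for $j\ge0$. Taking $T-1$ to be the last step of group $j$ shows that this group contributes at most a constant times

$$(2^{-j}r_tQ_t)^{1/3}+Q_t/(2^{-j}r_t)$$

to $\sum_k|e_k|/r_{k+1}$. A group is empty unless $2^{-j}r_t\ge r_*$, the first positive value of $r$. Both series are geometric, and their total is at most a constant times $(r_tQ_t)^{1/3}+Q_t/r_*$. □

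PROOF (of Theorem 3): A player does not move until the step on which its $r$ becomes positive. Summing (4) over the later steps gives

$$\sum_{k<t}\|z_{k+1}-z_k\|^2\lesssim\ln(2+R_t) \tag{10}$$

Each cost vector is a linear function of $z_k$, so $Q_{i,t}\lesssim\ln(2+R_t)$ for both players. By (7) the same bound holds for $|A_{1,t}-A_{2,t}|$. Theorem 2 now gives the first claim, and $R_t=O(\sqrt t)$ by (3).

If $R_t$ is bounded, so are both regrets. Otherwise $R_t\to\infty$. Then $B_{1,t}+B_{2,t}\gtrsim R_t$ while $|B_{1,t}-B_{2,t}|=o(R_t)$, so both booked regrets tend to infinity and their ratio tends to 1. Equation (6) converts this to the statement about $\rho_{1,t}/\rho_{2,t}$. □

## B Proof of main results—II

This appendix proves Theorem 4. The plan is to show that large regret keeps the current strategies away from equilibrium. Their averages are close to equilibrium, so the current strategies must keep moving, and by (4) they cannot move without adding to their regret.

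### B.1 Distance from equilibrium

For $z=(x,y)$ and $z'=(x',y')$ define the skew-symmetric form

$$\omega(z,z')=x'^{\mathrm T}Gy-x^{\mathrm T}Gy'$$

The duality gap of $z'\in\mathcal Z$ is $\max_{z\in\mathcal Z}\omega(z,z')$, and $\mathcal Z^*$ is the set where it vanishes. Put

$$\zeta_t=\sum_{k<t}z_k\qquad V_t(z)=\omega(z,\zeta_t)\qquad N_t(z)=r_{1,t}\|x\|+r_{2,t}\|y\|$$

For $z\in\mathcal Z$ we have $V_t(z)=s_{1,t}\cdot x+s_{2,t}\cdot y$. So by (2), $V_t\le N_t$ on $\mathcal Z$, with equality at $z_t$. Also $R_t\lesssim N_t\lesssim R_t$ on $\mathcal Z$.

If $v\in\mathcal Z^*$ then $\omega(v,z_k)\ge0$ for every $k$. Therefore

$$V_t(v)\text{ is nonnegative, nondecreasing in }t,\text{ and }O(R_t)\qquad\text{for }v\in\mathcal Z^* \tag{11}$$

Let $\mathcal L$ be the linear span of $\mathcal Z^*$. Skew-symmetry forces $\omega=0$ on $\mathcal Z^*\times\mathcal Z^*$, and hence on $\mathcal L\times\mathcal L$. Write $z^\parallel$ and $z^\perp$ for the components of $z$ in $\mathcal L$ and orthogonal to it, so that $\|z^\perp\|\le\operatorname{dist}(z,\mathcal Z^*)$.

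**Lemma 9** *We have $\|\zeta_t^\perp\|\lesssim R_t$, and there is a constant $C$ with*

$$N_t(z_t)\le V_t(z_t^\parallel)+CR_t\|z_t^\perp\| \tag{12}$$

PROOF: The case $t=1$ is trivial. For $t\ge2$ the average $\zeta_t/(t-1)$ has duality gap $O(R_t/(t-1))$. By Hoffman's bound, $\zeta_t=(t-1)z^*+\xi$ for some $z^*\in\mathcal Z^*$ and $\|\xi\|\lesssim R_t$. This proves the first claim. For the second,

$$N_t(z_t)=V_t(z_t)=(t-1)\,\omega(z_t,z^*)+\omega(z_t^\parallel,\xi)+\omega(z_t^\perp,\xi)$$

The first term is nonpositive. The second equals $V_t(z_t^\parallel)$, since $\omega(z_t^\parallel,z^*)=0$. The third is $O(R_t\|z_t^\perp\|)$. □

**Lemma 10** *If the average strategies converge to $z^\infty$, then $z^\infty\in\mathcal Z^*$ and $V_t(z^\infty)$ is eventually constant.*

PROOF: The gap tends to zero, so $z^\infty\in\mathcal Z^*$. Write $z_t$ as a convex combination of vertices of $\mathcal Z$. The linear function $(s_{1,t}-p_{1,t})\cdot x+(s_{2,t}-p_{2,t})\cdot y$ is nonpositive on $\mathcal Z$ and zero at $z_t$. So it is zero at each vertex $v$ with positive weight, and each such vertex has $|V_t(v)|\lesssim R_t=O(\sqrt t)$.

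On the other hand, $V_t(v)/t\to\omega(v,z^\infty)$ for each of the finitely many vertices. So for large $t$ only vertices with $\omega(v,z^\infty)=0$ have positive weight. Then $V_{t+1}(z^\infty)-V_t(z^\infty)=\omega(z^\infty,z_t)=0$. □

### B.2 Bounded regret

Suppose that $R_t$ is bounded. We will show that play freezes.

By (10), $z_{t+1}-z_t\to0$. So for each fixed $n$ we have $nz_t^\perp=\zeta_{t+n}^\perp-\zeta_t^\perp+o(1)$. Since $\zeta_t^\perp$ is bounded and $n$ is arbitrary, $z_t^\perp\to0$.

The distances $r_{i,t}$ have limits $r_i$, so $N_t$ converges to a function $N$. By (11), $V_t$ converges on $\mathcal L$ to a linear function $V$. The convex function $N-V$ is nonnegative on $\mathcal Z\cap\mathcal L$. Every limit point of $z_t$ lies in this set, and by (12) it is a zero of $N-V$.

The Euclidean norm is strictly convex on $\mathcal Y_i$, because $\mathcal Y_i$ lies in a hyperplane which misses the origin. So if $r_i>0$, all limit points agree in player $i$'s component. If $r_i=0$, player $i$ never moves. Hence $z_t$ converges to a point $z^\infty$ with $N(z^\infty)=V(z^\infty)$.

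By Lemma 10, for large $t$,

$$N(z^\infty)=V(z^\infty)=V_t(z^\infty)\le N_t(z^\infty)$$

Since $r_{i,t}\le r_i$, this forces $r_{i,t}=r_i$ for both players. By (3), both $p_{i,t}$ are then constant, and play has frozen.

### B.3 Unbounded regret

Suppose that $R_t\to\infty$, and that the averages converge or there is an interior equilibrium. By Theorem 3, $r_{i,t}\gtrsim R_t$ for both players and all large $t$. In this subsection, sums over $k$ run over $t\le k<2t$.

We first show that

$$\sum_kV_k(z_k^\parallel)=o(tR_{2t}) \tag{13}$$

Suppose there is an interior equilibrium. For each $v\in\mathcal Z^*$, the function $\omega(v,\cdot)$ is nonnegative on $\mathcal Z$ and vanishes at a relative interior point. So it vanishes on $\mathcal Z$. Therefore $V_k=0$ on $\mathcal L$, and (13) holds.

Suppose instead that the averages converge to $z^\infty$. Choose a basis $v_1,\dots,v_n$ of $\mathcal L$ from $\mathcal Z^*$, and write $z_k^\parallel=z^\infty+\sum_j\lambda_{kj}v_j$. For each $j$, the partial sums of $\lambda_{kj}$ up to time $2t$ are uniformly $o(t)$. Summation by parts and (11) then give $\sum_k\lambda_{kj}V_k(v_j)=o(tR_{2t})$. By Lemma 10, $\sum_kV_k(z^\infty)=O(t)$. Again (13) holds.

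Now fix a constant $K$, and consider a large $t$ for which $R_{2t}\le KR_t$. The next constants may depend on $K$. Since $\sum_kN_k(z_k)\gtrsim tR_t$, Equations (12) and (13) give

$$\sum_k\|z_k^\perp\|\gtrsim t\qquad\text{and hence}\qquad\sum_k\|z_k^\perp\|^2\gtrsim t \tag{14}$$

Let $\Lambda_t=\sum_k\|z_{k+1}-z_k\|$. Using $z_k=\zeta_{k+1}-\zeta_k$, summation by parts, and Lemma 9,

$$\sum_k\|z_k^\perp\|^2=z_{2t}\cdot\zeta_{2t}^\perp-z_t\cdot\zeta_t^\perp-\sum_k(z_{k+1}-z_k)\cdot\zeta_{k+1}^\perp\lesssim R_t(1+\Lambda_t) \tag{15}$$

By Cauchy–Schwarz and (4),

$$\Lambda_t^2\lesssim t\sum_{i=1}^2\ln\frac{r_{i,2t}}{r_{i,t}}\lesssim t \tag{16}$$

The last step is where we need both $r_{i,t}$ to be comparable to $R_t$. Combining (14), (15), and (16) gives $R_t\gtrsim\sqrt t$.

Taking $K=2$, we have found an $\eta>0$ such that every large $t$ satisfies $R_t\ge\eta\sqrt t$ or $R_{2t}>2R_t$. Fix a large $t_0$, and choose $0<\eta'\le\eta/\sqrt2$ with $R_{t_0}\ge\eta'\sqrt{t_0}$. Under either alternative, $R_t\ge\eta'\sqrt t$ implies $R_{2t}\ge\eta'\sqrt{2t}$. By induction and monotonicity, $R_t\gtrsim\sqrt t$ for all large $t$. With (3) and (6), both regrets are $\Theta(\sqrt t)$.

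It follows that a single $K$ works for all large $t$. Equations (14)–(16) then give $\Lambda_t=\Theta(\sqrt t)$, and summing over dyadic intervals gives the total path length. Equation (14) gives the claim about the distance from $\mathcal Z^*$.

PROOF (of Theorem 4): By Section B.2, bounded regret implies freezing, and freezing implies convergence. If $z_t$ converges, so do the averages, and the limit is an equilibrium. Then $\operatorname{dist}(z_t,\mathcal Z^*)\to0$, so Section B.3 rules out unbounded regret. This proves (a). Under the hypotheses of (b) the regrets are unbounded by (a), and Section B.3 applies. □

## C Additional proofs

PROOF (of Theorem 5): Suppose first that there is an interior equilibrium. Section B.3 showed that $V_t=0$ on $\mathcal Z^*$. If play freezes, then $N_t(z_t)=V_t(z_t)=0$ for large $t$. So $R_t=0$ for all $t$, and neither player has ever moved.

Now consider any game, and suppose that $(x^*,y^*)$ is an equilibrium which is not flat. Let $\mathcal F_1\times\mathcal F_2$ be its smallest face. For directions $w$ and $v$ parallel to $\mathcal F_1$ and $\mathcal F_2$, optimality gives $w^{\mathrm T}Gy^*=x^{*\mathrm T}Gv=0$. Since $f$ is not constant on the face, we can choose such directions with $\gamma=w^{\mathrm T}Gv\ne0$. We fix one choice for each face which arises in this way. If there are no such faces, there is nothing to prove.

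If $r_{1,2}=0$, then $x_1$ is a best response to $y_1$. This requires either that $x_1$ lie on the relative boundary of $\mathcal Y_1$ or that $w^{\mathrm T}Gy_1=0$, so it happens only on a null set of starts. The same holds for player 2. We discard these starts.

Fix $T\ge2$ and nonzero faces $\Phi_{i,t}$ of $\bar{\mathcal Y}_i$ for $2\le t\le T$. Consider the starts for which $\Phi_{i,t}$ is the smallest face containing $p_{i,t}$ at each of these times, and for which $z_T$ is a non-flat equilibrium. There are countably many such sets, so it is enough to show that each is null.

On such a set the algorithm agrees with the recursion obtained by replacing each $\Pi$ with the linear map $P_{\Phi_{i,t}}$. That recursion defines $s_{2,T}$ as a rational function of $z_1$ on the affine hull of $\mathcal Z$. Take $w$ and $v$ for the face of $z_T$. The condition $w^{\mathrm T}Gy_T=0$ becomes

$$h\cdot s_{2,T}=0\qquad\text{where}\qquad h=P_{\Phi_{2,T}}G^{\mathrm T}w$$

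Here $h\ne0$, because $h\cdot v=\gamma$. The zero set of a nonzero rational function is null, so we only need one point of the affine hull at which the recursion is defined and $h\cdot s_{2,T}\ne0$.

Take $z_1=z+\tau(w,v)$ for a fixed $z\in\mathcal Z$, and let $\tau\to\infty$. Then $f(z_1)=\gamma\tau^2+O(\tau)$, and

$$s_{1,2}=f(z_1)u_1-Gy_1\qquad\qquad s_{2,2}=-f(z_1)u_2+G^{\mathrm T}x_1$$

We have $P_\Phi u_i\ne0$ for every nonzero face $\Phi$. By induction on $t$, each normalizing denominator is $\pm\gamma\tau^2\|P_{\Phi_{i,t}}u_i\|^2+O(\tau)$, each $z_t$ with $t\ge2$ is $O(1)$, and $s_{i,t}=s_{i,2}+O(1)$. So

$$h\cdot s_{2,T}=-f(z_1)\,h\cdot u_2+\tau\|h\|^2+O(1)$$

This is nonzero for large $\tau$, whether or not $h\cdot u_2=0$. □

PROOF (of Corollary 6): The averages converge to the unique equilibrium $z^*$. If $z^*$ is a vertex, there is a linear function $\psi$ with $\psi(z-z^*)\ge\|z-z^*\|$ on $\mathcal Z$. So the average of $\|z_k-z^*\|$ tends to zero, and by Theorem 4(b) play must freeze. The regrets are then bounded.

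Otherwise, say that $x^*$ is not a vertex; the other case is symmetric. Apply strict complementarity to the matrix game whose actions are the vertices of $\mathcal Y_1$ and $\mathcal Y_2$. It shows that every vertex outside the smallest face containing $y^*$ is a strictly suboptimal response to $x^*$. If $z^*$ were flat, a small move of $x^*$ within its own face would therefore give a second minimax strategy. So $z^*$ is not flat, and Theorems 5 and 4(b) apply. □

PROOF (of Theorem 7): We treat both parts together, with $\epsilon_1=\epsilon\le1$ and $\epsilon_2=1$. Both cones are the positive quadrant, so $p=[s]_+$. Let $\alpha$ and $\beta$ be the probabilities of the players' first actions. Up to an additive constant,

$$f=\pm\delta(\alpha-\alpha^*)(\beta-\beta^*)\qquad\delta>0$$

Put $\pi_1=\alpha^*(1-\alpha^*)$ and $\pi_2=\beta^*(1-\beta^*)$, so that $\sigma^2=\delta^2\pi_1\pi_2$.

By Theorems 4 and 5, both $r_i$ are $\Theta(\sqrt t)$ and the path has infinite length. We consider large $t$, and write $r$ for either distance inside error terms. By Lemma 1, a step changes $s_i$ by $O(1)$ and changes $r_i$, $\alpha$, and $\beta$ by $O(1/r)$.

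*Laps.* Let $\phi_i$ be player $i$'s regret against its equilibrium strategy, so that $\phi_1+\phi_2=V_t(z^*)=0$. A player who is mixing has two positive regrets, and so has $\phi_i\gtrsim r$. Its opponent then has a negative $\phi$ of size $\Theta(r)$, and must be using a pure action on this trial and the adjacent ones.

So $(\alpha,\beta)$ stays on the boundary of the unit square, and visits a corner between any two edges. Since $a_t\ge0$, neither player ever shifts weight toward its currently worse action. This allows motion in only one direction around the square. The path has infinite length, so it makes infinitely many laps.

*Growth per lap.* By (5), $r_1$ changes only when $\alpha$ does. While player 1 crosses an edge, $\nu=|\beta-\beta^*|$ is constant. Except on the first and last steps of the crossing, $s_1$ stays in the quadrant and $e_k=0$. Equation (9) then reads

$$\delta\nu\,|\alpha_{k+1}-\alpha_k|=\big(2+O(1/r)\big)\|x_{k+1}\|\,(r_{1,k+1}-r_{1,k})$$

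Summing gives a Riemann sum of mesh $O(1/r)$. So the crossing adds $\delta\nu I(\epsilon_1)/2+O(1/r)$ to $r_1$, where

$$I(\epsilon)=\int_0^1\frac{d\alpha}{\sqrt{\epsilon^2\alpha^2+(1-\alpha)^2}}$$

The two values of $\nu$ in a lap sum to 1, and the same argument applies to player 2. Hence $r=\Theta(j)$ during lap $j$, and summing the errors gives

$$r_i=j\delta I(\epsilon_i)/2+O(\ln j) \tag{17}$$

We have $I(1)=\sqrt2\ln(1+\sqrt2)$. Bounding the square root below by $(\epsilon\alpha+1-\alpha)/\sqrt2$ gives $I(\epsilon)\le\sqrt2\ln(1/\epsilon)/(1-\epsilon)$.

At a corner with $\alpha=1$ we have $\rho_1=\epsilon r_1$ and $\rho_2=r_2$. With (17) and $\kappa_1\kappa_2=\sqrt{2(1+\epsilon^2)}/\epsilon$, this proves (b).

From now on let $\epsilon=1$. Then $r_1/r_2\to1$. The ratio $\rho_i/r_i$ lies in $[1/\sqrt2,1]$, equals 1 when player $i$ is pure, and tends to $1/\sqrt2$ at the middle of an edge which player $i$ is crossing. This proves the claim about $\rho_1/\rho_2$.

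*Length of a lap.* Put $r=j\delta I(1)/2$. All durations below are correct to within $O(\ln j)$.

While player 1 crosses an edge, the difference of its two regrets goes from $\pm r$ to $\mp r$ at speed $\delta\nu$. This takes $2r/(\delta\nu)$ trials. So the four edges together take $(2r/\delta)(1/\pi_1+1/\pi_2)$.

At a corner, put $\mu=|\alpha-\alpha^*|$ and $\nu=|\beta-\beta^*|$. There $\phi_1$ moves monotonically at speed $\delta\mu\nu$. At one end of the stay, player 1 is within a step of mixing. Its regret is then about $r$ for the action in use and $O(1)$ for the other, so $\phi_1=(1-\mu)r+O(\ln j)$. At the other end, the same reasoning gives $\phi_1=-\phi_2=-(1-\nu)r+O(\ln j)$. So the stay takes $(2-\mu-\nu)r/(\delta\mu\nu)$ trials, and the four corners together take

$$\frac{2r}\delta\left(\frac1{\pi_1\pi_2}-\frac1{\pi_1}-\frac1{\pi_2}\right)$$

Lap $j$ therefore lasts $2r/(\delta\pi_1\pi_2)=jI(1)/(\pi_1\pi_2)$ trials. Summing over laps,

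$$t=\frac{j^2I(1)}{2\pi_1\pi_2}+O(j\ln j)$$

Solving for $j$ and substituting in (17) gives $r_{i,t}=\sigma\sqrt{I(1)t/2}+O(\ln t)$, as required. □

## D Facts about polyhedra

This appendix states the standard results used above.

**Projection onto a cone.** By Moreau's theorem [18], $p=\Pi s$ if and only if $p\in\bar{\mathcal Y}$, $s-p\in\mathcal S$, and $p\cdot(s-p)=0$. The norm $\|\Pi s\|$ is the distance from $s$ to $\mathcal S$. The map $\Pi$ is continuous, and is the gradient of $\|\Pi s\|^2/2$.

For a face $\Phi$ of $\bar{\mathcal Y}$, let $P_\Phi$ be the orthogonal projector onto its span. The *cell* of $\Phi$ is the polyhedral cone of all sums $p+q$ with $p\in\Phi$, $q\in\mathcal S$, and $q$ orthogonal to $\Phi$. On this cell $\Pi=P_\Phi$. Every $s$ lies in the cell of the smallest face containing $\Pi s$.

Describe each cell by finitely many halfspaces, and remove all of their bounding hyperplanes from $\mathbb R^d$. We call the components of what remains *chambers*. Each chamber lies inside a cell, and we assign it the face of that cell.

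**Hoffman's bound** [19]. Given a feasible finite system of linear inequalities, there is a constant $C$ such that the distance from any point to the solution set is at most $C$ times its largest violation. The set $\mathcal Z^*$ is defined by the constraints of $\mathcal Z$ together with $\omega(v,z)\le0$ for the vertices $v$ of $\mathcal Z$. So for $z\in\mathcal Z$, $\operatorname{dist}(z,\mathcal Z^*)$ is at most a constant times the duality gap of $z$.

**Strict complementarity** [20]. In a finite zero-sum matrix game, an action which is a best response to all of the opponent's minimax strategies has positive probability in some minimax strategy.
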